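\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\Wk}{\mathcal W}
\newcommand{\bA}{\mathbf A}
\newcommand{\bD}{\mathbf D}
\newcommand{\br}{\mathbf r}
\newcommand{\be}{\mathbf e}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Lower Bounds for the Full Multigrid Eigenvalue Method with H\"older Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the full multigrid method for the first eigenpair of $-\nabla\cdot(\A\nabla u)=\lambda u$ with $\A\in C^\alpha$, $0<\alpha<1$. We use linear elements on a convex polygon or polyhedron and a fixed coarse space. Suppose that the discretization error on the finest mesh, which has $N$ unknowns, is $O(h)$. Under its usual contraction condition the method then has energy error $O(h^{\sigma})$ with $\sigma=3\alpha/(1+2\alpha)$. For a dense set of coefficients and infinitely many such meshes, every higher order costs at least $cN\log N$ work. This bound allows any cycle structure, with Richardson, Jacobi, conjugate gradient or lexicographic Gauss--Seidel smoothing. If the boundary value problems are solved exactly, a bounded number of times per level, the sharp order is $\min\{1,\alpha+\sigma\}$. Thus the regularity needed to guarantee first order accuracy on such meshes is $\alpha\geq(\sqrt3-1)/2$ with exact solves, but $\alpha=1$ with a bounded number of these multigrid cycles.
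\end{abstract}

\section{Introduction}

For regular elliptic boundary value problems, nested iteration with multigrid cycles reaches the discretization error in $O(N)$ operations, where $N$ is the number of unknowns \cite{BankDupont,Hackbusch}. The solution from the previous mesh misses the required accuracy only by a bounded factor, so a bounded number of cycles per level is enough.

The two-grid method \cite{XuZhou} and the multilevel correction method \cite{LinXie,XieJCP} reduce an eigenvalue problem to boundary value problems and coarse eigenvalue problems. Xie \cite{XieFMG} showed that a few multigrid cycles can replace each exact solve, and obtained discretization accuracy in $O(N)$ work. His analysis assumes that each refinement divides the best approximation error $\delta_k$ of the eigenfunction by the refinement factor. For smooth problems this holds up to constants, by the lower bounds of Lin, Xie and Xu \cite{LinXieXu}. Later papers give explicit constants under the same relation \cite{XuXieZhang}, a better contraction factor for exact solves \cite{Dang}, and operator-adapted spaces for rough coefficients \cite{XieZhangOwhadi}. We know of no earlier lower bound on the work of the method beyond the trivial one.

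Our aim is to find out how far the result of \cite{XieFMG} extends without this assumption, and what is lost by solving inexactly. We consider the first eigenpair on a convex domain with a coefficient in $C^\alpha$, and we put
\begin{equation}\label{sigma}
\sigma=\frac{3\alpha}{1+2\alpha},\qquad \alpha_*=\frac{\sqrt3-1}{2}.
\end{equation}
Then $\alpha<\sigma<1$ for $0<\alpha<1$, and $\alpha+\sigma\geq1$ exactly when $\alpha\geq\alpha_*$. On a finest level $n$ with $\delta_n\leq h_n$, a direct eigensolver has energy error $O(h_n)$. We prove the following about such levels.
\begin{enumerate}
\item Under the usual conditions on the coarse space and the number of steps, the full multigrid error is $O(h_n^\sigma)$. With exact solves it is $O(h_n+h_n^{\alpha+\sigma})$ (Theorem \ref{upper}).
\item Let $\alpha<1$ and $s>\sigma$. For a generic coefficient, in the sense of Baire category, there are infinitely many such levels on which the error $h_n^s$ costs at least $cN\log N$ work (Theorem \ref{work}). The smoothers may be polynomial ones, such as the conjugate gradient smoother of \cite{XieFMG}, or lexicographic Gauss--Seidel sweeps. Their parameters and the cycle structure may be chosen adaptively. The order $N\log N$ is attained.
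\item Let $\alpha<\alpha_*$ and $s>\alpha+\sigma$. For a generic coefficient there are infinitely many such levels on which even $n/\log n$ correction steps with exact solves do not give the error $h_n^s$ (Theorem \ref{exact}).
\end{enumerate}
For example, take $\alpha=1/2$. On these levels the eigenvalue error is $O(h^2)$ with exact solves, while the sharp order with a bounded number of the above cycles is $h^{3/2}$. The coefficients can be taken arbitrarily close to the identity in $C^\alpha$. They violate the assumption on $\delta_k$, so there is no conflict with \cite{XieFMG}.

Babu\v ska and Osborn \cite{BO2000} used rough coefficients to make the finite element method converge slowly. Our coefficients instead make it gain a power of $h$ in one refinement, and they place a prescribed grid function inside the eigenfunction. The work bound comes from running the algorithm backwards. A sweep on a grid with $N_k$ nodes can be undone with $O(N_k)$ bits of information, whereas the grid function carries $cN\log N$ bits. Undoing a sweep relies on the triangular structure known from marching methods \cite{BankRose}. The volume comparison is related in spirit to Morgenstern's bound for the Fourier transform \cite{Morgenstern}.

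Section 2 contains the finite element estimates. Section 3 recalls the algorithm and proves the upper bounds. The examples and the two lower bounds are in Section 4, and Section 5 discusses their scope.

\section{Finite element method with H\"older coefficients}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a convex polygon or polyhedron, and fix $\Lambda>1$. A \emph{coefficient} is a measurable symmetric matrix function $\A$ with eigenvalues in $[1/\Lambda,\Lambda]$. On $V=H_0^1(\Omega)$ define
\[
a(v,w)=\int_\Omega \A\nabla v\cdot\nabla w,\qquad b(v,w)=\int_\Omega vw,
\]
with norms $\|\cdot\|_a$ and $\|\cdot\|_b$. Distances refer to $\|\cdot\|_a$, and all integrals are exact. We seek the first eigenpair of
\begin{equation}
a(u,v)=\lambda b(u,v)\quad\forall v\in V,\qquad \|u\|_b=1,\quad u>0.
\end{equation}
The second eigenvalue is denoted by $\lambda'$, so $\lambda'>\lambda$.

Let $\T_0$ be a conforming simplicial mesh with an interior node. Let $\T_k$ be its $k$-th regular refinement, by Freudenthal's rule when $d=3$ \cite{Bey}. Inside each simplex of $\T_0$, the mesh $\T_k$ is an affine image of a part of the Kuhn triangulation of $\mathbb Z^d$. In that triangulation, neighbouring nodes differ by $\pm\mathbf 1_S$ with $\emptyset\neq S\subset\{1,\dots,d\}$. Let $V_k\subset V$ be the linear element space, with mesh size $h_k=2^{-k}h_0$, dimension $N_k\simeq h_k^{-d}$ and nodal interpolation $I_k$. We shall use the fact that $V_k\cap H^2(\Omega)=\{0\}$.

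The \emph{Ritz pair} $(\lambda_X,u_X)$ of a finite dimensional space $X\subset V$ consists of the minimum of the Rayleigh quotient on $X$ and a minimizer with $\|u_X\|_b=1$ and $b(u_X,u)\geq0$. That of $V_k$ is $(\bar\lambda_k,\bar u_k)$. Let $Tf\in V$ and $T_kf\in V_k$ be the exact and Galerkin solutions of $a(\cdot,v)=b(f,v)$, and put
\[
\delta_k=\dist(u,V_k),\qquad \eta(X)=\sup_{\|f\|_b=1}\dist(Tf,X).
\]
The positive constants $c$ and $C$ never depend on the level.

\begin{lemma}\label{basic}
Let $v\in V$ and $b(v,u)\geq-1/2$.

{\rm(i)} If $\|v\|_b=1$, then
\[
\tfrac14(1-\lambda/\lambda')\|v-u\|_a^2\leq a(v,v)-\lambda\leq\|v-u\|_a^2 .
\]
In particular, $\|u-\bar u_k\|_a\leq C\delta_k$.

{\rm(ii)} Let $0<\mu\leq(\lambda+\lambda')/2$. If $|\,\|v\|_b-1|\leq t$ and $|a(v,w)-\mu b(v,w)|\leq t\|w\|_a$ for all $w\in V$, then $\|v-u\|_a\leq Ct$.

The constants are uniform for $\A$ in a small $L^\infty$ neighbourhood of any given coefficient.
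\end{lemma}
\begin{proof}
Write $v=\vartheta u+v^\perp$ with $b(v^\perp,u)=0$, so that $\lambda'\|v^\perp\|_b^2\leq\|v^\perp\|_a^2$. The inequalities in (i) follow from
\[
a(v,v)-\lambda=\|v-u\|_a^2-\lambda\|v-u\|_b^2=\|v^\perp\|_a^2-\lambda\|v^\perp\|_b^2
\]
and $(1-\vartheta)^2\leq3(1-\vartheta^2)=3\|v^\perp\|_b^2$. Comparing $\bar u_k$ with the normalized best approximation of $u$ gives the last claim of (i). In (ii), the choice $w=v^\perp$ gives $(1-\mu/\lambda')\|v^\perp\|_a\leq t$. Hence $|\vartheta-1|\leq3\,|\,|\vartheta|-1|\leq Ct$. Finally, $\lambda$ and $\lambda'$ depend continuously on $\A\in L^\infty$ by the min-max principle.
\end{proof}

By (i), each eigenvalue error below is equivalent to the square of the corresponding energy error. The next estimates are standard.

\begin{lemma}[\cite{BO1989}; see also {\cite[Lemma 2.3]{XuXieZhang}}]\label{ritz}
If $X\subset V_k$ and $\eta(X)$ is small enough, then
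\begin{align*}
\|\bar u_k-u_X\|_a&\leq(1+C\eta(X))\dist(\bar u_k,X),\\
\|\bar\lambda_k\bar u_k-\lambda_Xu_X\|_b&\leq C\eta(X)\|\bar u_k-u_X\|_a.
\end{align*}
\end{lemma}

\begin{lemma}\label{apriori}
If $\A\in C^\alpha(\bar\Omega)$ with $0<\alpha\leq1$, where $\alpha=1$ means Lipschitz, then $\eta(V_k)+\delta_k\leq Ch_k^\alpha$.
\end{lemma}
\begin{proof}
Extend $\A$ and mollify it at scale $h_k$. This gives $\widetilde\A$, bounded in $C^\alpha$, with $\|\A-\widetilde\A\|_\infty\leq Ch_k^\alpha$ and $\|\nabla\widetilde\A\|_\infty\leq Ch_k^{\alpha-1}$. Let $z$ solve the source problem for $\widetilde\A$ with $\|f\|_b=1$. Then $\|Tf-z\|_a\leq Ch_k^\alpha$.

On a convex domain, $z\in H^2(\Omega)$ and $\|D^2w\|_b\leq\|\Delta w\|_b$ for $w\in H^2\cap V$ \cite[Chapter 3]{Grisvard}. Freezing the coefficient on a fixed partition of unity therefore gives
\[
\|z\|_{H^2}\leq C\big(\|\widetilde\A:D^2z\|_b+\|z\|_a\big)\leq Ch_k^{\alpha-1}.
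\]
Interpolate $z$, and use $u=\lambda Tu$ for the bound on $\delta_k$.
\end{proof}

The following lemma replaces the assumption $\delta_{k-1}=2\delta_k$. Its proof uses a thin version of the face bubbles of a posteriori error analysis \cite{Verfurth}.

\begin{lemma}\label{drop}
Let $\A\in C^\alpha(\bar\Omega)$, $0<\alpha\leq1$, and put
\[
E_n=h_n^{\alpha/(1+2\alpha)}(\delta_n+h_n)^{2\alpha/(1+2\alpha)}.
\]
Then $\delta_k\leq C\,2^{n-k}E_n$ for all $k\leq n$.
\end{lemma}
\begin{proof}
Write $h=h_n$ and $\delta=\delta_n+h$. Lemma \ref{apriori} gives $\delta\leq Ch^\alpha$, and hence $\delta\leq CE_n$. Let $v\in V_n$ be the best approximation of $u$. Across an interior face $F$ with unit normal $\mathbf n$, its gradient jumps by $J_F\mathbf n$. Let $\omega_F$ be the union of the two elements at $F$.

Use tangential and normal coordinates $(x',t)$ at $F$. Let $0\leq\phi(x')\leq1$ be a cutoff around the barycentre of $F$, with $|\nabla\phi|\leq C/h$ and $\int_F\phi\geq ch^{d-1}$. By shape regularity it can be chosen so that
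\[
w=\phi(x')\big(1-|t|/(\tau h)\big)_+
\]
is supported in $\omega_F$ for all $\tau\leq\tau_0$, where $\tau_0\in(0,1]$ is fixed.

In the part of $a(v,w)$ that contains $\partial_tw$, replace $\A(x',t)$ by $\A(x',0)$. In the tangential part, replace $\A$ by its value at the barycentre, after which that part integrates to zero. The two errors are at most $C(\tau h)^\alpha$ and $C\tau h^\alpha$ times $h^{d-1}\max_{\omega_F}|\nabla v|$. Thus
\[
\Big|a(v,w)+J_F\int_F(\mathbf n\cdot\A\mathbf n)\phi\Big|\leq C(\tau h)^\alpha h^{d/2-1}\|\nabla v\|_{L^2(\omega_F)} .
\]
We also have $a(v,w)=a(v-u,w)+\lambda b(u,w)$, with $\|w\|_a\leq C\tau^{-1/2}h^{d/2-1}$ and $\|w\|_b\leq Ch^{d/2}$. Squaring and summing over the faces gives
\begin{equation}\label{jumps}
\Big(\sum_Fh^dJ_F^2\Big)^{1/2}\leq C\big(\tau^{-1/2}\delta+(\tau h)^\alpha\big)\leq CE_n
\end{equation}
for $\tau=c(\delta/h^\alpha)^{2/(1+2\alpha)}\leq\tau_0$.

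Now let $K\in\T_k$. Almost every segment $[x,y]\subset K$ crosses at most $Ch_k/h$ faces of $\T_n$. The pairs $(x,y)$ whose segment meets a given face have measure at most $Ch^{d-1}h_k^{d+1}$. By the Cauchy--Schwarz inequality,
\[
\min_{\mathbf c\in\mathbb R^d}\|\nabla v-\mathbf c\|_{L^2(K)}^2\leq\frac1{|K|}\int_K\int_K|\nabla v(x)-\nabla v(y)|^2\leq C\,4^{n-k}\sum_{F\subset K}h^dJ_F^2 .
\]
Veeser \cite[Corollary 3.1]{Veeser} proved that $\dist(v,V_k)^2$ is at most $C$ times the sum of the left-hand sides over $K\in\T_k$. The lemma follows from \eqref{jumps} and $\delta_k\leq\delta_n+\dist(v,V_k)$.
\end{proof}

\section{Full multigrid algorithm and its error estimates}

The coarse space $V_H$ is one of the spaces $V_k$, and the algorithm starts on a level $k_1$ with $V_H\subset V_{k_1}$. Both are independent of the finest level $n$. The two algorithms below are those of \cite{XieFMG}.

\subsection{One correction step}

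\begin{algorithm}\label{step}
Let $u^{(\ell)}\in V_k$ with $\|u^{(\ell)}\|_b=1$, and let $\lambda^{(\ell)}=a(u^{(\ell)},u^{(\ell)})$.
\begin{enumerate}
\item Starting from $u^{(\ell)}$, compute an approximation $\widetilde u^{(\ell)}\in V_k$ of $\widehat u^{(\ell)}=\lambda^{(\ell)}T_ku^{(\ell)}$ with
\begin{equation}\label{theta}
\|\widetilde u^{(\ell)}-\widehat u^{(\ell)}\|_a\leq\theta\|u^{(\ell)}-\widehat u^{(\ell)}\|_a .
\end{equation}
\item Let $(\lambda^{(\ell+1)},u^{(\ell+1)})$ be the Ritz pair of $V_H+\operatorname{span}\{\widetilde u^{(\ell)}\}$.
\end{enumerate}
\end{algorithm}

The case $\theta=0$ is an \emph{exact solve}.

\begin{lemma}\label{contract}
Let $\theta\leq1$.

{\rm(i)} We have $\lambda^{(\ell+1)}\leq\lambda^{(\ell)}$.

{\rm(ii)} {\rm(\cite[Theorem 3.1]{XieFMG})} If $H$ is small enough and $u^{(\ell)}=u_X$ with $V_H\subset X\subset V_k$, then
\[
\|\bar u_k-u^{(\ell+1)}\|_a\leq\gamma\|\bar u_k-u^{(\ell)}\|_a,\qquad\gamma=\theta+C\eta(V_H).
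\]
\end{lemma}
\begin{proof}
Expanding \eqref{theta} gives $\|\widetilde u^{(\ell)}\|_a^2\leq\lambda^{(\ell)}\big(2b(u^{(\ell)},\widetilde u^{(\ell)})-1\big)\leq\lambda^{(\ell)}\|\widetilde u^{(\ell)}\|_b^2$. In particular $\widetilde u^{(\ell)}\neq0$, and (i) follows. Part (ii) follows from Lemma \ref{ritz}, \eqref{theta} and the identity
\begin{equation}\label{source}
\bar u_k-\widehat u^{(\ell)}=T_k\big(\bar\lambda_k\bar u_k-\lambda^{(\ell)}u^{(\ell)}\big).
\end{equation}
\end{proof}

\subsection{Full multigrid scheme}

\begin{algorithm}\label{fmg}
Put $(\lambda_{k_1},u_{k_1})=(\bar\lambda_{k_1},\bar u_{k_1})$. For $k=k_1+1,\dots,n$, start from $u^{(0)}=u_{k-1}$, perform $p_k\geq1$ correction steps in $V_k$, and call the result $(\lambda_k,u_k)$.
\end{algorithm}

The contraction condition of \cite{XieFMG} is that $H$ is small enough and, for a fixed $p$,
\begin{equation}\label{cond}
p_k\geq p,\qquad 2\gamma^p<1 .
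\end{equation}

\begin{theorem}\label{upper}
Let $\A\in C^\alpha(\bar\Omega)$, $0<\alpha\leq1$, and let $H$ be small enough.

{\rm(i)} Under \eqref{cond}, $\|u-u_n\|_a\leq CE_n$. If $\delta_n\leq h_n$, this is $O(h_n^\sigma)$.

{\rm(ii)} With exact solves, $\|u-u_n\|_a\leq C(\delta_n+h_n^\alpha E_n)$. If $\delta_n\leq h_n$, this is $O(h_n+h_n^{\alpha+\sigma})$. If $\alpha\geq\alpha_*$, it is $O(\delta_n+h_n)$ on every level.
\end{theorem}
\begin{proof}
Put $e_k=\|\bar u_k-u_k\|_a$, so $e_{k_1}=0$. Lemma \ref{basic} gives $\|\bar u_k-\bar u_{k-1}\|_a\leq C\delta_{k-1}$. By Lemmas \ref{drop} and \ref{contract},
\[
e_k\leq\gamma^p\big(C2^{n-k}E_n+e_{k-1}\big).
\]
Summing the resulting series, which has ratio $2\gamma^p$, proves (i).

For (ii), apply Lemma \ref{ritz} and \eqref{source} to the first step on level $k$. Later steps do not increase the error when $H$ is small. Hence
\begin{align*}
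e_k&\leq C\|\bar\lambda_k\bar u_k-\bar\lambda_{k-1}\bar u_{k-1}\|_b+C\|\bar\lambda_{k-1}\bar u_{k-1}-\lambda_{k-1}u_{k-1}\|_b\\
&\leq C\eta(V_{k-1})\delta_{k-1}+C\eta(V_H)e_{k-1}\leq C4^{n-k}h_n^\alpha E_n+\tfrac18e_{k-1},
\end{align*}
and so $e_n\leq Ch_n^\alpha E_n$. Finally, $h_n^\alpha E_n\leq h_n^{\alpha+\sigma-1}(\delta_n+h_n)$.
\end{proof}

\begin{remark}\label{enough}
Let the solver be a multigrid cycle with work $O(N_k)$ and a uniform rate $\theta<1$ (see \cite{BramblePasciak}), and assume \eqref{cond}. With $p_k=p$, Algorithm \ref{fmg} costs $O(N_n)$. Taking $p_n=Cn$ steps on the last level gives the error $O(\delta_n+h_n)$ at the cost $O(N_n\log N_n)$.
\end{remark}

\section{Examples and lower bounds}

Let $0<\alpha<1$, and consider the closure of the smooth symmetric matrix functions in $C^\alpha(\bar\Omega)$. Let $\U$ be its open subset of functions with eigenvalues in $(1/\Lambda,\Lambda)$ throughout $\bar\Omega$. A property holds for \emph{generic} $\A\in\U$ if it holds on a countable intersection of dense open subsets. By Baire's theorem such an intersection is dense. Lipschitz functions belong to the above closure.

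To show that a generic coefficient has a property $P(n)$ for infinitely many $n$, it is enough to prove the following.
\begin{itemize}
\item[(B)] For every smooth $\A^\circ\in\U$ there are $\A_n\to\A^\circ$ in $\U$ such that, for large $n$, $P(n)$ holds for all $\A\in\U$ with $\|\A-\A_n\|_\infty\leq h_n^2$.
\end{itemize}
Indeed, for each $j$ the coefficients having $P(n)$ for some $n\geq j$ then contain a dense open set.

From now on we fix a smooth $\A^\circ\in\U$ and mark its associated quantities by $\circ$. Its energy norm is $\tn{\cdot}$, and $g=\nabla u^\circ$. Note that $u^\circ\in H^2(\Omega)\cap C^\infty(\Omega)$. We write $h=h_n$ and $N=N_n$, and $n$ is always large. Unless stated otherwise, constants may depend on $\A^\circ$, $V_H$ and the chosen exponents and cutoffs. They do not depend on $n$ or on the perturbed coefficient.

\subsection{Coefficients with a prescribed eigenfunction}

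\begin{lemma}\label{embed}
Let $\sigma<r<1$ and $\varepsilon=h^r$. There is an open set $G\Subset\Omega$ with $|G|\geq|\Omega|/2$ and $g\neq0$ on $\bar G$ such that the following holds for large $n$. For each $W\in V_n$ with $\supp W\subset G$ and $|W|\leq\varepsilon h$, there are a Lipschitz coefficient $\A_W$ and a vector field $\xi$ with $\A_W\xi=\A^\circ g$, such that:

{\rm(i)} $\|\A_W-\A^\circ\|_\infty\leq C\varepsilon$, and $\|\A_W-\A^\circ\|_{C^\alpha}\to0$ uniformly in $W$.

{\rm(ii)} If a coefficient $\A$ satisfies $\|\A-\A^\circ\|_\infty\leq h^\alpha$ and $|\A\xi-\A^\circ g|\leq h^2|\xi|$, then its first eigenfunction satisfies
\[
\|u-I_nu^\circ-W\|_a\leq h .
\]
In particular, $\delta_n\leq h$ and $\|\bar u_n-I_nu^\circ-W\|_a\leq Ch$.
\end{lemma}
\begin{proof}
Almost everywhere on $\{g=0\}$ we have $D^2u^\circ=0$, and so $\lambda^\circ u^\circ=0$ by the equation. Since $u^\circ>0$, this set has measure zero. Given $t_0>0$, choose $G\Subset\{x\in\Omega:g(x)\neq0\}$ with $|G|\geq|\Omega|/2$ and $\|u^\circ\|_{H^2(\Omega\setminus G)}\leq t_0$. Choose $\chi\in C_c^\infty(\{g\neq0\})$ with $0\leq\chi\leq1$ and $\chi=1$ near $\bar G$.

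The condition $r>\sigma$ is equivalent to $2(1-r)<r/\alpha-1$. Let $\tau$ be a power of $h$ with exponent strictly between these two numbers. Then
\begin{equation}\label{tau}
\varepsilon\sqrt\tau=o(h),\qquad\varepsilon(\tau h)^{-\alpha}=o(1).
\end{equation}
On each element of $\T_n$, with barycentric coordinates $\pi_i$, put $\zeta=\min\{1,\tau^{-1}\min_i\pi_i\}$. Define
\[
v=I_nu^\circ+W,\qquad\xi=g+\chi\zeta\,(\nabla v-g).
\]
On $\supp\chi$ we have $|\nabla v-g|\leq C\varepsilon$. Since $\zeta$ vanishes on all faces, $\xi-g$ is continuous. It is bounded by $C\varepsilon$ and has Lipschitz constant at most $C\varepsilon/(\tau h)$.

Put $\A_W=\A^\circ$ outside $\supp\chi$. On $\supp\chi$ use the BFGS update formula \cite{NocedalWright},
\begin{equation}\label{bfgs}
\A_W=\Phi(x,\xi):=\A^\circ-\frac{(\A^\circ\xi)(\A^\circ\xi)^T}{\xi\cdot\A^\circ\xi}+\frac{(\A^\circ g)(\A^\circ g)^T}{\xi\cdot\A^\circ g}.
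\end{equation}
Then $\A_W\xi=\A^\circ g$. The function $\Phi$ is smooth near $\xi=g(x)$, and $\Phi(x,g)=\A^\circ$. Thus $\A_W-\A^\circ$ has size $O(\varepsilon)$ and Lipschitz constant $O(\varepsilon/(\tau h))$. Its $C^\alpha$ norm is therefore $O(\varepsilon(\tau h)^{-\alpha})$, which proves (i).

For (ii), we have for all $w\in V$
\[
a(v,w)-\lambda^\circ b(v,w)=\int_\Omega\big[\A(\nabla v-\xi)+(\A\xi-\A^\circ g)\big]\cdot\nabla w-\lambda^\circ b(v-u^\circ,w).
\]
Here $\|v-u^\circ\|_b\leq C(h^2+\varepsilon h)=o(h)$, and
\[
\nabla v-\xi=(1-\chi)(\nabla v-g)+\chi(1-\zeta)(\nabla v-g).
\]
The first term is supported on elements that do not meet $G$. Its $L^2$ norm is at most $C't_0h$, with $C'$ independent of $t_0$. The second has norm $O(\varepsilon\sqrt\tau)=o(h)$, because $|\{\zeta<1\}|\leq C\tau$. Lemma \ref{basic}(ii) gives $\|u-v\|_a\leq C''t_0h+o(h)$, with $C''$ independent of $t_0$. Take $t_0=1/(2C'')$.
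\end{proof}

\subsection{Computational work with multigrid solves}

We first specify the linear solvers. Let $\varphi_{k,z}$ be the nodal basis functions of $V_k$ multiplied by $h_k^{1-d/2}$. Let $\bA$ be their stiffness matrix, and put $\br(e)=(a(e,\varphi_{k,z}))_z$. With Euclidean norms, $\|\bA\|\leq C$, $\bA_{zz}\geq c$ and $|\br(e)|\leq C\|e\|_a$. For $w=\sum_zy_z\varphi_{k,z}$ we have $ch_k|y|\leq\|w\|_a\leq C|y|$. These constants depend only on $\Lambda$ and $\T_0$.

Let $x\in V_n$ approximate $\widehat u^{(\ell)}$, with error $e=x-\widehat u^{(\ell)}$. A \emph{relaxation} on level $k\leq n$ replaces $x$ by $x-\sum_zy_z\varphi_{k,z}$ without increasing $\|e\|_a$. With $\br=\br(e)$, the vector $y$ is given by one of three rules.
\begin{itemize}
\item[(R1)] $\br-\bA y=\prod_{i=1}^\nu(I-\omega_i\bA\bD^{-1})\br$, where $\bD$ is $I$ or the diagonal of $\bA$, and the $\omega_i$ are arbitrary real numbers. This counts as $\nu$ sweeps.
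\item[(R2)] $\mathbf Ly=\br$, where $\mathbf L$ is the lower triangular part of $\bA$, including the diagonal, in a lexicographic ordering. This means that for neighbours $z,z'$ inside a given simplex of $\T_0$, whether $z$ precedes $z'$ depends only on $z'-z$. This counts as one sweep.
\item[(R3)] $k\leq n/2$ and $y$ is arbitrary. This is free.
\end{itemize}
Rule (R1) contains Richardson, Jacobi, Chebyshev and conjugate gradient smoothing, since their residual polynomials have real zeros. Rule (R2) contains forward and backward Gauss--Seidel sweeps. A Galerkin V-, W- or F-cycle with such smoothers and an exact coarsest solve is a sequence of relaxations.

A \emph{run} on level $n$ starts from a normalized $u^{(0)}\in V_{n-1}$ and performs any number $p\geq1$ of correction steps in $V_n$. In each step the solver is any finite sequence of relaxations. All choices may depend on anything, including the exact solution. If the run makes $\nu_k$ sweeps on level $k$ in total, its \emph{work} is $pN+\sum_k\nu_kN_k$.

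The next two lemmas show that little information is needed to undo a relaxation.

\begin{lemma}\label{cover}
Let $F$ be an $m\times m$ matrix with $\|F\|\leq C_0$. Suppose that deleting $m'$ rows and $m'$ columns, and reordering the others, leaves a triangular matrix whose diagonal entries have modulus at least $1/C_0$. Then for $f\in\mathbb R^m$ and $0<\rho\leq R_0$, the set
\[
\{y:\ |y|\leq R_0,\ |Fy-f|\leq C_0\rho\}
\]
is covered by $C^m(C\sqrt mR_0/\rho)^{m'}$ balls of radius $\rho$, where $C$ depends only on $C_0$.
\end{lemma}
\begin{proof}
Round $y$ to a nearest point $y'$ of the lattice $\rho m^{-1/2}\mathbb Z^m$, and round $Fy'-f$ to a nearest point $f'$ of the same lattice. Then $|y-y'|\leq\rho/2$ and $|f'|\leq C\rho$. A volume comparison shows that there are at most $C^m$ possible $f'$. Each of the $m'$ deleted coordinates of $y'$ has at most $C\sqrt mR_0/\rho$ values. Once these and $f'$ are given, the triangular rows confine the other coordinates, one after another, to intervals of length at most $C_0\rho m^{-1/2}$. Each of them thus has at most $C_0+1$ values.
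\end{proof}

\begin{lemma}\label{undo}
Let $n$ be large, $n/2<k\leq n$, $h^2\leq\mu\leq1$, $\nu\geq1$ and $\widetilde e\,'\in V_n$. There is a set $\mathcal N\subset V_n$ with at most $\exp(C_1\nu N_k)$ elements, where $C_1$ depends only on $\Lambda$ and $\T_0$, with the following property. Suppose that for some coefficient $\A$ a relaxation with $\nu$ sweeps on level $k$ turns the error $e$ into $e'$, and that
\[
\tn e\leq1,\qquad\|\A-\A^\circ\|_\infty\tn e\leq\mu,\qquad\tn{e'-\widetilde e\,'}\leq1 .
\]
Then some $\widetilde e\in\mathcal N$ satisfies $\tn{e-\widetilde e}^2\leq\tn{e'-\widetilde e\,'}^2+\mu^2$.
\end{lemma}
\begin{proof}
In this proof $c$ and $C$ depend only on $\Lambda$ and $\T_0$.

\emph{Step 1: triangular submatrices.} Fix a level $k_*$ and let $K\in\T_{k_*}$. Let $Z_K$ be the set of nodes $z$ of $\T_k$ with $\supp\varphi_{k,z}$ in the interior of $K$. If $\A^\circ$ is frozen on $K$, the rows in $Z_K$ have a common symmetric stencil with sum zero and centre at least $c$. So for some neighbour direction $v=\mathbf 1_S$, the entries at $v$ and $-v$ have modulus at least $c$. Choose $k_*$, depending on $\A^\circ$, so large that the unfrozen entries also satisfy $|\bA^\circ_{z,z\pm v}|\geq c$ for $z\in Z_K$.

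On the stencil, the function $\sum_{i\in S}x_i-d^{-1}\sum_{i\notin S}x_i$ has its only maximum at $v$ and its only minimum at $-v$. Order $Z_K$ by this function. Then, in any matrix with the sparsity pattern of the mesh, the rows $z\in Z_K$ and the columns $z+v$ form a triangular block with diagonal positions $(z,z+v)$. The same holds for $-v$. Blocks of different $K$ are not coupled.

The number of omitted rows is $m'=O(N_k^{1-1/d})$, with a constant depending on $k_*$. Below we apply Lemma \ref{cover} with $R_0=C/h$ and a radius at least $ch^2$. Since $k>n/2$, we have $m'\log(1/h)=o(N_k)$. Each application therefore produces at most $C^{N_k}$ balls.

\emph{Step 2: the final residual.} Let $P$ be the $a^\circ$-orthogonal projection onto $V_k$. Let $\rho$ be the power of two with
\[
\rho\leq\max\{\mu,\tn{P(e'-\widetilde e\,')}\}<2\rho .
\]
There are $O(n)$ possible values, and we treat each separately. Call a vector \emph{located} when we have a list, independent of $\A$, $e$ and the relaxation, that contains a point within $C\rho$ of it. The vector $\br'=\br(e')$ is located by one point, because $|\br'-\br^\circ(\widetilde e\,')|\leq C\rho$. We now locate $\br=\br(e)$.

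\emph{Step 3: rule (R1).} Treat the two choices of $\bD$ separately. Let $C_2$ bound $\|\bA\bD^{-1}\|$ for all coefficients, and put
\[
t_i=\frac{C_2\omega_i}{1+C_2|\omega_i|},\qquad F(t)=(1-|t|)I-\frac t{C_2}\bA\bD^{-1}.
\]
Then $F(t_i)=(1-|t_i|)(I-\omega_i\bA\bD^{-1})$ and $\|F(t_i)\|\leq1$. Define $\br_0=\br$ and $\br_i=F(t_i)\br_{i-1}$. We have $|\br_i|\leq C\tn e$ and $\br_\nu=\vartheta\br'$ with $0<\vartheta\leq1$.

Round $\vartheta$ and the $t_i$ to multiples of $\mu$ in $[-1,1]$. There are at most $(3/\mu)^{\nu+1}\leq C^{\nu N_k}$ outcomes. This locates $\br_\nu$, and the rounded values $\widetilde t_i$ satisfy
\[
|F^\circ(\widetilde t_i)\br_{i-1}-\br_i|\leq C\mu .
\]
Suppose that $\br_i$ is located. If $|\widetilde t_i|\geq1/4$, Step 1 allows us to apply Lemma \ref{cover} to $F^\circ(\widetilde t_i)$. Otherwise $\|F^\circ(\widetilde t_i)^{-1}\|\leq2$; we multiply by this inverse and apply the lemma to the identity. In both cases $\br_{i-1}$ is located within distance $\rho$, so the constants do not accumulate. The list grows by a factor of at most $C^{N_k}$. After $\nu$ steps $\br$ is located.

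\emph{Step 4: rule (R2).} The pattern of $\mathbf L$ is fixed by one bit per edge, so there are at most $C^{N_k}$ patterns. Put $\mathbf U=\bA-\mathbf L$. Then $\br'=-\mathbf Uy$. The identity $\|e\|_a^2-\|e'\|_a^2=\sum_z\bA_{zz}y_z^2$ gives $|y|\leq C\tn e$. Hence
\[
|\mathbf U^\circ y+\br'|+|\mathbf L^\circ y-\br|\leq C\mu .
\]
For each $K$, the matrix $\mathbf U^\circ$ contains either all entries $(z,z+v)$ or all entries $(z,z-v)$ with $z\in Z_K$. So Lemma \ref{cover} locates $y$, and with it $\br$.

\emph{Step 5: the error.} The coefficient vector $y_*$ of $P(e-\widetilde e\,')$ satisfies $|y_*|\leq C/h$ and $\bA^\circ y_*=\br^\circ(e)-\br^\circ(\widetilde e\,')$. The right-hand side is located, since $|\br^\circ(e)-\br|\leq C\mu$. Apply Lemma \ref{cover} to $\bA^\circ$ with radius $c\rho$. We obtain a list of at most $\exp(C_1\nu N_k)$ functions $w\in V_k$, one of which satisfies $\tn{P(e-\widetilde e\,')-w}\leq\rho$. Let $\mathcal N$ consist of the sums $\widetilde e=\widetilde e\,'+w$. Since $e-e'\in V_k$, that one gives
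\[
\tn{e-\widetilde e}^2\leq\tn{(I-P)(e'-\widetilde e\,')}^2+\rho^2\leq\tn{e'-\widetilde e\,'}^2+\mu^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{work}
Let $0<\alpha<1$. A generic $\A\in\U$ has the following property. For all $s>\sigma$ and $s_0>0$, and every coarse space $V_H$, there are infinitely many $n$ such that $\delta_n\leq h_n$ and every run on level $n$ with
\begin{equation}\label{accuracy}
\|u-u^{(0)}\|_a\leq h_n^{s_0},\qquad\|u-u^{(p)}\|_a\leq h_n^s
\end{equation}
has work at least $c_0N_n\log N_n$. The constant $c_0>0$ depends only on $\alpha$, $s$, $s_0$, $\Lambda$ and $\T_0$.
\end{theorem}
\begin{proof}
Decreasing $s$ or $s_0$ admits more runs. So we may take both rational, with $s<1$, and verify (B) for fixed $s$, $s_0$ and $V_H$. Put
\[
r=\frac{\sigma+s}2,\quad\kappa=\frac{\min\{s-r,s_0\}}4,\quad\varepsilon=h^r,\quad R=h^{4\kappa},\quad\mu=\varepsilon h^{3\kappa},
\]
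and $\Wk=c_0N\log N$. Note that $h\leq\mu\leq R$. Call a run \emph{cheap} if it satisfies \eqref{accuracy}, has work at most $\Wk$, and belongs to a coefficient with $\|\A-\A_W\|_\infty\leq h^2$ for some $W$ of Lemma \ref{embed}. We shall find a $W$ that has no cheap run.

\emph{Step 1: bounds along a cheap run.} By Lemmas \ref{basic}(i) and \ref{contract}(i), $\|u^{(\ell)}-u\|_a\leq CR$ and $\lambda^{(\ell)}-\lambda\leq R^2$. By Lemma \ref{embed} and \eqref{source}, $\bar u_n$ and the $\widehat u^{(\ell)}$ also lie within $CR$ of $u$. The same holds for all iterates of the solver, since relaxations do not increase the error. As $u^\circ\notin V_H$, the distance from $\widetilde u^{(\ell)}$ to $V_H$ is bounded below. Therefore
\begin{equation}\label{rr}
u^{(\ell+1)}=\vartheta_\ell\widetilde u^{(\ell)}+v_H,\qquad v_H\in V_H,\quad|\vartheta_\ell-1|\leq CR .
\end{equation}

\emph{Step 2: a dividing level.} Put $m_j=p+\sum_{k>j}\nu_k$. Since the $N_j$ grow geometrically, $\sum_{j<n}m_jN_j\leq C\Wk$ with $C$ depending only on $\T_0$. Hence some $j$ with $n-\kappa n/d\leq j<n$ satisfies
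\begin{equation}\label{cut}
m_jN_j\leq C_3\Wk/(\kappa n),
\end{equation}
where $C_3$ depends only on $\T_0$. For this level we have $j>n/2$, $V_H\subset V_j$, $h_j\leq\varepsilon$ and $N_j\geq ch^\kappa N$. In particular $m_j\leq Ch^{-\kappa}$.

\emph{Step 3: the chain of errors.} Form a chain that starts with $u^{(0)}-\bar u_n$, continues with the errors $x-\widehat u^{(\ell)}$ of all iterates of the solver in order, and ends with $u^{(p)}-\bar u_n$. Merge consecutive relaxations on levels $k\leq j$ into one link. The chain then has at most $3m_j$ links $e\to e'$. We claim that every link other than a relaxation on a level $k>j$ satisfies
\begin{equation}\label{link}
\tn{e'-\vartheta e-w}\leq\mu,\qquad|\vartheta-1|\leq CR,\quad w\in V_j,\quad\tn w\leq1 .
\end{equation}
This is clear for merged links. For the link from $e=\widetilde u^{(\ell)}-\widehat u^{(\ell)}$ to $e'=u^{(\ell+1)}-\widehat u^{(\ell+1)}$, equation \eqref{rr} gives
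\[
e'-\vartheta_\ell e=v_H+T_nf,\qquad f=\vartheta_\ell\lambda^{(\ell)}u^{(\ell)}-\lambda^{(\ell+1)}u^{(\ell+1)},\qquad\|f\|_b\leq CR .
\]
The first and last links have the same form, because $\bar u_n=\bar\lambda_nT_n\bar u_n$. By Lemma \ref{embed}(i) and Lemma \ref{apriori} for $\A^\circ$,
\[
\tn{T_nf-T_j^\circ f}\leq C(\varepsilon+h_j)\|f\|_b\leq C\varepsilon R\leq\mu .
\]
This proves \eqref{link}.

\emph{Step 4: reversing the chain.} The last member has norm at most $Ch^s\leq\mu$, so we approximate it by zero. Suppose that $\widetilde e\,'$ approximates $e'$. For a relaxation above level $j$, use Lemma \ref{undo}. For any other link, round $\vartheta$ to a multiple $\widetilde\vartheta$ of $\mu$, and round $w$ to a point $\widetilde w$ of a $\mu$-net of the unit ball of $V_j$. There are at most $(3/\mu)^{N_j+1}$ choices, and $\widetilde e=(\widetilde e\,'-\widetilde w)/\widetilde\vartheta$ satisfies
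\[
\tn{e-\widetilde e}\leq(1+CR)\tn{e'-\widetilde e\,'}+C\mu .
\]
There are $O(h^{-\kappa})$ links, so every approximation error is at most $Ch^{-\kappa}\mu\leq\varepsilon h^\kappa$. In particular, the hypotheses of Lemma \ref{undo} hold throughout.

We count the possible outcomes. There are at most $n$ values of $j$. The kind, level and number of sweeps of a link can be chosen in at most $N^3$ ways. By \eqref{cut}, these choices and the links \eqref{link} contribute $O(\Wk\log N/(\kappa n))=O(\Wk/\kappa)$ to the logarithm of the count. The relaxations above level $j$ contribute at most $C_1\Wk$. None of the lists depends on $\A$ or $W$. Consequently the initial errors $u^{(0)}-\bar u_n$ of \emph{all} cheap runs lie in $\exp(C_4\Wk/\kappa)$ balls of radius $\varepsilon h^\kappa$, where $C_4$ depends only on $\Lambda$ and $\T_0$.

\emph{Step 5: comparison of volumes.} Let $Z$ be the set of nodes of $\T_n$ that are not nodes of $\T_{n-1}$ and have $\supp\varphi_{n,z}\subset G$. Since $|G|\geq|\Omega|/2$, its size is $m\geq c_1N$, with $c_1$ depending only on $\T_0$. Every $y$ in the cube $\max_z|y_z|\leq\varepsilon h^{d/2}$ gives an admissible function $W=\sum_{z\in Z}y_z\varphi_{n,z}$.

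For $w\in V_n$ let $Qw$ be the vector of coefficients of $w-I_{n-1}w$ at $Z$. Then $Q$ vanishes on $V_{n-1}$, $QW=y$, and $|Qw|\leq C\tn w$ by scaling. If $W$ has a cheap run, Lemma \ref{embed}(ii) gives
\[
\big|y+QI_nu^\circ+Q(u^{(0)}-\bar u_n)\big|\leq Ch .
\]
So all such $y$ lie in $\exp(C_4\Wk/\kappa)$ Euclidean balls of radius $C\varepsilon h^\kappa$. The ratio of the volume of one ball to that of the cube is at most
\[
\Big(\frac{C\varepsilon h^\kappa}{\sqrt m\,\varepsilon h^{d/2}}\Big)^m\leq(Ch^\kappa)^m\leq\exp(-c_2\kappa N\log N)
\]
for large $n$, with $c_2$ depending only on $\T_0$. For $c_0=c_2\kappa^2/(2C_4)$ the balls do not cover the cube. Hence some $W$ has no cheap run, and $\A_n=\A_W$ satisfies (B).
\end{proof}

\begin{corollary}
Let $0<\alpha<1$, let $\A\in\U$ be generic, and let $s>\sigma$. Suppose that $H$ is small enough and that Algorithm \ref{fmg} satisfies \eqref{cond}, uses the relaxations {\rm(R1)--(R3)}, and has work $o(N_n\log N_n)$. Then, for infinitely many $n$,
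\[
\bar\lambda_n-\lambda\leq Ch_n^2,\qquad\|u-u_n\|_a>h_n^s,\qquad\lambda_n-\lambda\geq ch_n^{2s}.
\]
\end{corollary}
\begin{proof}
Theorem \ref{upper} and Lemma \ref{apriori} give $\|u-u_{n-1}\|_a\leq Ch_n^\alpha$. Apply Theorem \ref{work} with $s_0=\alpha/2$, and then Lemma \ref{basic}(i).
\end{proof}

For these solvers, therefore, neither the exponent $\sigma$ in Theorem \ref{upper} nor the work in Remark \ref{enough} can be improved.

\subsection{Accuracy with exact solves}

An exact solve removes the oscillating error $W$ to leading order. We therefore add a second, larger oscillation to the coefficient, chosen so that it annihilates $\xi$. As in homogenization, the product of the two oscillations has a nonzero mean. This produces a smooth error on all coarser levels, which a correction step reduces only by a fixed factor.

\begin{theorem}\label{exact}
Let $0<\alpha<\alpha_*$. A generic $\A\in\U$ has the following property. For every $s>\alpha+\sigma$ and every choice of $V_H$ and $k_1$, there are infinitely many $n$ with $\delta_n\leq h_n$ for which the following holds. Suppose that Algorithm \ref{fmg} satisfies
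\begin{equation}\label{half}
\|\bar u_k-u_k\|_a\leq\tfrac12\|\bar u_k-u_{k-1}\|_a,\qquad k_1<k<n,
\end{equation}
as it does for small $H$ under \eqref{cond}, and makes $p_n\leq n/\log n$ steps with exact solves on level $n$. Then $\|u-u_n\|_a>h_n^s$.
\end{theorem}
\begin{proof}
Since $\alpha+\sigma<1$, it is enough to verify (B) for rational $s<1$ and fixed $V_H$ and $k_1$. Choose $\alpha<\alpha'<\sigma<r$ with $\alpha'+r<s$, and put
\[
\varepsilon=h^r,\qquad B=h^{\alpha'},\qquad t=nh+\varepsilon^2 .
\]
Then $t\leq\varepsilon Bh^\kappa$ for some $\kappa>0$.

\emph{Step 1: the coefficient.} Choose $\chi_1\in C_c^\infty(G)$ with $0\leq\chi_1\leq1$, a constant skew-symmetric matrix $J$ and a constant vector $\be$ such that $\chi_1\,(J\be\cdot g)\not\equiv0$. Let $W\in V_n$ equal $\varepsilon h\chi_1$ at the nodes of $\T_{n-1}$ and zero at all other nodes. We use the functions $\zeta$ and $\xi$ from the proof of Lemma \ref{embed}.

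Let $K\in\T_{n-1}$ have barycentric coordinates $\pi_i$. Put $Y=2h\nabla\pi_i$ on the child of $K$ at the $i$-th vertex, and $Y=0$ on the other children. Then $\nabla W=\varepsilon\chi_1Y+O(\varepsilon h)$, and so
\begin{equation}\label{xi}
\xi=g+\varepsilon\chi_1\zeta Y+O(h)
\end{equation}
uniformly. On each element of $\T_n$ let $\psi$ be the product of its barycentric coordinates. Write $\langle\cdot\rangle$ for the mean over $K$. The children have equal volumes and $\sum_i\nabla\pi_i=0$. Hence $\langle\zeta Y\rangle=\langle\psi Y\rangle=0$. The matrices $\Sigma_K=\langle\psi\zeta YY^T\rangle$ are uniformly positive definite by shape regularity. Define
\[
\beta=B\chi_1\psi\,Y\cdot\Sigma_K^{-1}\be\quad\text{on }K,\qquad\A_n=\A_W+\beta\,(J\xi)(J\xi)^T .
\]
The function $\beta$ is continuous, of size $O(B)$, with Lipschitz constant $O(B/h)$. So $\|\beta\|_{C^\alpha}=O(Bh^{-\alpha})\to0$. Since $\xi$ is bounded in $C^\alpha(\bar G)$, we get $\A_n\to\A^\circ$ in $\U$. Also $\A_n\xi=\A^\circ g$, because $J\xi\cdot\xi=0$.

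Now let $\|\A-\A_n\|_\infty\leq h^2$. Lemma \ref{embed}(ii) gives $\delta_n\leq h$ and
\begin{equation}\label{fine}
\|\bar u_n-u^\circ\|_a\leq C\varepsilon,\qquad\|\bar u_n-u^\circ\|_b\leq Ch .
\end{equation}

\emph{Step 2: the coarser levels.} Let $\A^\flat$ be the elementwise mean of $\A$ on $\T_{n-1}$. The coefficients $\A$ and $\A^\flat$ define the same bilinear form on $V_{n-1}$. A Taylor expansion of \eqref{bfgs}, with \eqref{xi} and $\langle\zeta Y\rangle=0$, gives $\langle\A_W\rangle=\A^\circ+O(h+\varepsilon^2)$. Moreover, $\langle\beta\rangle=O(Bh)$ and $\langle\beta\zeta Y\rangle=B\chi_1\be+O(Bh)$. Therefore
\begin{equation}\label{mean}
\A^\flat=\A^\circ+\varepsilon B\,\Gamma+O(h+\varepsilon^2),\qquad\Gamma=\chi_1^2\big(J\be\,(Jg)^T+Jg\,(J\be)^T\big).
\end{equation}
We have $\Gamma g=\chi_1^2(J\be\cdot g)Jg$, and so $\Gamma g\cdot g=0$. By the Fredholm alternative there is $y\in V$ with $b(y,u^\circ)=0$ and
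\[
a^\circ(y,w)-\lambda^\circ b(y,w)=-\int_\Omega\Gamma g\cdot\nabla w\qquad\forall w\in V.
\]
This function lies in $H^2(\Omega)$ and does not depend on $n$. It is not zero: if $w=\be\cdot x$ on $G$, the right-hand side equals $\int\chi_1^2(J\be\cdot g)^2>0$.

By \eqref{mean}, the pair $(\lambda^\circ,u^\circ+\varepsilon By)$ has residual $O(h+\varepsilon^2)$ for the coefficient $\A^\flat$. The two parts of Lemma \ref{basic}, applied to $\A^\flat$, give
\[
\|\bar u_k-u^\circ-\varepsilon By\|_a\leq C(h_k+\varepsilon^2),\qquad k<n .
\]
By \eqref{half}, the errors $e_k=\|\bar u_k-u_k\|_a$ satisfy $e_k\leq\frac12e_{k-1}+C(h_k+\varepsilon^2)$. Hence $e_{n-1}\leq Ct$. Together with \eqref{fine}, this shows that $u^{(0)}=u_{n-1}$ satisfies
\begin{equation}\label{start}
\|u^{(0)}-\bar u_n\|_a\leq C\varepsilon,\qquad\|u^{(0)}-\bar u_n-\varepsilon By\|_b\leq Ct .
\end{equation}

\emph{Step 3: the finest level.} Put $S=\bar\lambda_nT_n$ and $q=a-\bar\lambda_nb$. On $V_n$ the form $q$ is semidefinite, with kernel spanned by $\bar u_n$; let $|\cdot|_q$ be its seminorm. As $n\to\infty$, $q$ tends to $q^\circ=a^\circ-\lambda^\circ b$, which is definite on $V_H$. So the $q$-orthogonal projection $\Pi$ onto $V_H$ exists and tends to the $q^\circ$-orthogonal projection $\Pi^\circ$. Note that $\Pi\bar u_n=0$ and $S\bar u_n=\bar u_n$. An expansion in discrete eigenfunctions shows that $S$ is $q$-symmetric on $V_n$, with $0\leq q(Sw,w)\leq q(w,w)$. The same then holds for $M=(I-\Pi)S(I-\Pi)$.

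By \eqref{start} and Lemmas \ref{basic}(i) and \ref{contract}(i), $\|u^{(\ell)}-\bar u_n\|_a\leq C\varepsilon$ and $0\leq\lambda^{(\ell)}-\bar\lambda_n\leq C\varepsilon^2$ for all $\ell$. As in \eqref{rr},
\[
u^{(\ell+1)}=\vartheta_\ell Su^{(\ell)}+v_H,\qquad v_H\in V_H,\quad|\vartheta_\ell-1|\leq C\varepsilon .
\]
For $\ell\geq1$ and $w\in V_H$, the Ritz equation reads $q(u^{(\ell)},w)=(\lambda^{(\ell)}-\bar\lambda_n)b(u^{(\ell)},w)$. Hence $\|\Pi u^{(\ell)}\|_a\leq C\varepsilon^2$. Put $z_\ell=(I-\Pi)u^{(\ell)}$ and $z=(I-\Pi)Sy$. Using \eqref{start} for the first step, we obtain in the energy norm
\[
z_1=\vartheta_0(\bar u_n+\varepsilon Bz)+O(t),\qquad z_{\ell+1}=\vartheta_\ell Mz_\ell+O(\varepsilon^2)\quad(\ell\geq1).
\]
Write $p=p_n$. Since $n\varepsilon\to0$, all products of consecutive $\vartheta_\ell$ lie in $[1/2,2]$. Thus
\begin{equation}\label{last}
\|u^{(p)}-\bar u_n\|_a\geq|z_p|_q\geq\tfrac12\varepsilon B\,|M^{p-1}z|_q-Cpt .
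\end{equation}

The functions $z$ converge in $V$ to $z^\circ=(I-\Pi^\circ)\lambda^\circ T^\circ y$, uniformly in $\A$. Suppose that $z^\circ$ were a multiple of $u^\circ$. Then $\Pi^\circ T^\circ y$ would lie in $V_H\cap H^2(\Omega)=\{0\}$. So $T^\circ y$, and hence $y$, would be a multiple of $u^\circ$. This contradicts $y\neq0$ and $b(y,u^\circ)=0$. It follows that $q(z,z)$ and $q(Mz,z)=q(Sz,z)$ have positive limits. Jensen's inequality for the spectral measure of $M$ gives
\[
|M^{p-1}z|_q\geq|z|_q\Big(\frac{q(Mz,z)}{q(z,z)}\Big)^{p-1}\geq c^{\,p}.
\]
For $p\leq n/\log n$ we have $c^{\,p}=h^{o(1)}$. Since $t\leq\varepsilon Bh^\kappa$, \eqref{last} yields $\|u_n-\bar u_n\|_a\geq h^{r+\alpha'+o(1)}$. As $r+\alpha'<s<1$ and $\|u-\bar u_n\|_a\leq Ch$, this verifies (B).
\end{proof}

\begin{remark}
The lower bounds cannot hold on all large levels at once. If $\delta_k\leq Ch_k$ for every $k$, the recursion in the proof of Theorem \ref{upper}(i) gives the error $O(h_n)$ in linear work.
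\end{remark}

\section{Concluding remarks}

For the first eigenpair on a convex domain, we have determined the order that the full multigrid method can guarantee with a $C^\alpha$ coefficient when the finest mesh has first order accuracy. It is $3\alpha/(1+2\alpha)$ with linear work and the relaxations (R1)--(R3). For $\alpha<1$, any higher order with these relaxations costs $N\log N$ in the worst case. A bounded number of exact solves per level gains exactly $\alpha$ in the order, up to the limit one. So replacing exact solves by a few such cycles, which loses no order for Lipschitz coefficients, loses order in every H\"older class below Lipschitz.

The work bound is not a bound for all algorithms. Our proof does not cover multicolour Gauss--Seidel sweeps, outer Krylov acceleration, algebraic multigrid or direct solvers. Theorem \ref{exact} concerns a fixed coarse space augmented by one vector. The examples also rely on matrix coefficients and exact integration. We do not know whether scalar coefficients give the same exponents, or whether another algorithm reaches the error $O(\delta_n+h_n)$ in linear work for all H\"older coefficients.

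\end{document}
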